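# Exponential Stability of Extended Linearizations via Averaging over the Freezing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benner and Heiland proved an explicit exponential bound for the solutions of $\dot\xi=A(\xi)\xi$ on a bounded invariant set on which $A$ is Lipschitz continuous and uniformly stable. Their proof follows Hill and Ilchmann and rests on a comparison principle for a Volterra inequality and on a supersolution. We prove the same bound, under the same assumptions and with the same constants, without either ingredient. If the variation of constants estimate is stopped at a final time and averaged over the time at which the coefficient is frozen, the unknown integral cancels and the bound is what remains. A variant of the argument gives a smaller constant in the exponent.

## 1 Introduction

We are concerned with the decay of solutions of a nonlinear autonomous system given as an *extended linearization*, or *state-dependent coefficient* (SDC) system,

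$$
\dot\xi(t)=A(\xi(t))\,\xi(t),\qquad \xi(0)=x_0\in\mathbb R^n. \tag{1}
$$

Such systems arise as closed loops in set point stabilization, for example under Riccati based feedback. The feedback makes each matrix $A(x)$ stable, and one has to decide whether this carries over to trajectories that start far from the origin.

The basic stability theorem of Benner and Heiland [1, Thm. 2.7] gives a quantitative answer. Suppose that, on a bounded invariant set, $A$ has Lipschitz constant $L$, that $\|e^{A(x)s}\|\le Ke^{-\omega s}$, and that $\|A(x)x\|\le M$. Then the solutions in this set satisfy

$$
\|\xi(t)\|\le K e^{(\sqrt{KLM\log 2}-\omega)t}\,\|x_0\|,\qquad t\ge 0. \tag{2}
$$

Estimates of this kind belong to the *method of freezing* for slowly varying linear systems; see [2, 3, 4, 6]. The constant $\log 2$ is due to Hill and Ilchmann [5]. Their argument, adapted to (1) in [1], is the only earlier proof of (2) that we know. As presented in [1], it has four steps:

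1. an integral inequality, obtained by freezing the coefficient at a time $\rho$ [5, Lem. 5.2];
2. a rescaling in which $\rho$ becomes a function of the current time [5, Lem. 5.3];
3. a comparison principle for the resulting Volterra inequality [5, Lem. 5.5];
4. the verification that, for a piecewise defined choice of this function, an exponential is a supersolution at every time [5, Lem. 5.8].

We keep the first step, which is the variation of constants formula, and replace the other three by one exchange of the order of integration. The lag between the current time and the freezing time is the one chosen in [5], and the idea of such a lag appears to go back at least to Vinograd [6]. Exponentially weighted kernel integrals are classical in the method of freezing, as is the Laplace transform for convolution inequalities. What we add is to transform the inequality for the *stopped* trajectory. This gives the pointwise bound directly, with no Gronwall or comparison argument.

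Section 2 contains the complete proof of (2). The next two sections are supplements. In Section 3 we deduce the local decay criterion of [1] for sets of initial values to which the trajectories return. In Section 4 we show that $\log 2$ in (2) can be lowered. We close with a short summary.

## 2 An Exponential Bound for State-dependent Coefficient Systems

Throughout, $\|\cdot\|$ denotes an arbitrary norm on $\mathbb R^n$ and the induced matrix norm. The hypotheses are those of [1, Assumptions 2.2 and 2.4].

**Assumption 2.1.** The function $A\colon\mathbb R^n\to\mathbb R^{n,n}$ is Lipschitz continuous, and $X\subset\mathbb R^n$ is a bounded set which no solution of (1) with $x_0\in X$ leaves in forward time.

**Assumption 2.2.** There are constants $L\ge0$ and $K,\omega>0$ such that

$$
\|A(x)-A(y)\|\le L\|x-y\|,\qquad \|e^{A(x)s}\|\le Ke^{-\omega s} \tag{3}
$$

for all $x,y\in X$ and $s\ge0$.

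Under Assumption 2.1, the vector field $x\mapsto A(x)x$ is locally Lipschitz continuous and bounded on $X$. Hence every $x_0\in X$ determines a unique solution on $[0,\infty)$, and

$$
M:=\sup_{x\in X}\|A(x)x\|<\infty .
$$

**Theorem 2.3** ([1, Thm. 2.7]). *Under Assumptions 2.1 and 2.2, the solution of (1) satisfies (2) for every $x_0\in X$.*

**Corollary 2.4.** *If, in addition, $KLM\log2<\omega^2$, then the exponent in (2) is negative, so that (1) is uniformly exponentially stable on $X$.*

*Proof of Theorem 2.3.* Since $\|\dot\xi\|\le M$, the function $s\mapsto A(\xi(s))$ has Lipschitz constant $LM$. If $LM=0$, it is constant, and (2) follows from (3). Otherwise put

$$
c:=KLM,\qquad \gamma:=\sqrt{c\log2},\qquad h:=\gamma/c,\qquad z(t):=e^{\omega t}\|\xi(t)\| .
$$

Then $e^{\gamma h}=2$. Writing $|u-h|=h-u+2\max\{u-h,0\}$, we find

$$
c\int_0^\infty|u-h|\,e^{-\gamma u}\,du=c\Bigl(\frac h\gamma-\frac1{\gamma^2}+\frac{2e^{-\gamma h}}{\gamma^2}\Bigr)=1. \tag{4}
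$$

*Freezing.* Fix $T>0$. For $\rho\in\mathbb R$, let $\bar\rho$ be the point of $[0,T]$ nearest to $\rho$, and let $A_\rho:=A(\xi(\bar\rho))$. Thus $\|A(\xi(s))-A_\rho\|\le LM|s-\rho|$ for $s\in[0,T]$. For $0\le\sigma\le\tau\le T$, variation of constants gives

$$
\xi(\tau)=e^{A_\rho(\tau-\sigma)}\xi(\sigma)+\int_\sigma^\tau e^{A_\rho(\tau-s)}\bigl[A(\xi(s))-A_\rho\bigr]\xi(s)\,ds,
$$

and therefore, by (3),

$$
z(\tau)\le Kz(\sigma)+c\int_\sigma^\tau|s-\rho|\,z(s)\,ds. \tag{5}
$$

*Averaging.* For each $t\ge0$, take $\sigma=0$, $\tau=\min\{t,T\}$, and $\rho=t-h$ in (5). Multiply by $\gamma e^{-\gamma t}$ and integrate over $t\in[0,\infty)$. On the right, exchange the two integrations, whose integrand is nonnegative, and substitute $u=t-s$. The result is

$$
e^{-\gamma T}z(T)+\int_0^T\gamma e^{-\gamma t}z(t)\,dt
\;\le\; Kz(0)+\int_0^T\gamma e^{-\gamma s}z(s)\Bigl[c\int_0^\infty|u-h|\,e^{-\gamma u}\,du\Bigr]ds .
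$$

By (4), the bracket equals $1$. The two integrals over $[0,T]$ are finite and cancel. This leaves $z(T)\le Ke^{\gamma T}z(0)$, which is (2) at time $T$. ∎

**Remark 2.5.** To bound $\xi(T)$, the proof uses (3) and $\|A(x)x\|\le M$ only at points of the arc $\xi([0,T])$. No invariant set is needed if these bounds are known on that arc.

**Remark 2.6.** The proof explains the constant. The cancellation takes place when $\gamma/c$ equals the mean distance from $h$ of an exponentially distributed variable with rate $\gamma$. This distance is smallest at the median $h=(\log2)/\gamma$, where its value is again $(\log2)/\gamma$. Hence $\gamma^2=c\log2$.

## 3 Local Conditions for Decay at Discrete Times

Remark 2.5 lets us replace the invariant set by the states reached within a finite horizon.

**Definition 3.1** (cf. [1, Def. 3.1]). Let $X_0\subset\mathbb R^n$, and suppose that the solutions of (1) starting in $X_0$ exist on $[0,T]$. For $0\le t\le T$, put

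$$
X_t:=\{\xi(t):\xi(0)\in X_0\},\qquad X_{[0,t]}:=\bigcup_{0\le s\le t}X_s,\qquad M_t:=\sup_{x\in X_{[0,t]}}\|A(x)x\| .
$$

**Theorem 3.2** (cf. [1, Thm. 3.3]). *In the setting of Definition 3.1, let $A$ be locally Lipschitz continuous, let (3) hold on $X_{[0,T]}$, and let $M_T<\infty$. Suppose that, for some $t^*\in(0,T]$,*

$$
\omega^*:=\omega-\sqrt{KLM_{t^*}\log2}-\frac{\log K}{t^*}>0 .
$$

*If $X_0$ is a ball centered at the origin, or if $X_{t^*}\subset X_0$, then every solution with $x_0\in X_0$ exists for all $t\ge0$ and satisfies*

$$
\|\xi(Nt^*)\|\le e^{-\omega^*Nt^*}\|x_0\|,\qquad N=0,1,2,\dots
$$

*Proof.* Remark 2.5 gives $\|\xi(t^*)\|\le e^{-\omega^*t^*}\|x_0\|$ for every $x_0\in X_0$. Under either hypothesis on $X_0$, we have $\xi(t^*)\in X_0$. As (1) is autonomous, the claim follows by induction. ∎

Theorem 3.2 makes two points explicit that differ from the printed statement in [1]. There, $M_t$ is written as a supremum over $X_t$, although it is used as a bound along the whole arc. Also, $X_0$ is any closed connected set containing the origin, although the proof uses that $\xi(t^*)$ lies in $X_0$. The following example shows that the condition on $X_0$ cannot simply be omitted from Theorem 3.2.

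**Example 3.3.** In the Euclidean plane, let

$$
A(x)=\min\{1,\,1+100x_1\}\begin{bmatrix}-1&-1\\1&-1\end{bmatrix},\qquad X_0=[0,1]\times\{0\},\qquad T=t^*=\frac\pi2 .
$$

The set $X_{[0,T]}$ lies in the closed first quadrant, where $A$ is constant. We may take $K=\omega=1$ and $L=0$, so that $\omega^*=1$. The solution starting at $(1,0)$ moves along the spiral $s\mapsto e^{-s}(\cos s,\sin s)$. Since $e^{-\pi}>1/100$, the spiral meets the line of equilibria $x_1=-1/100$ at some $s<\pi$. The solution cannot pass this point, so $\|\xi(t)\|\ge e^{-\pi}$ for all $t\ge0$.

## 4 Improving the Rate by Freezing on Finite Windows

In Section 2, each frozen matrix $A_\rho$ is used from the initial time on. A better bound results if it is used only on a window around $\rho$.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\theta>0$ satisfy*

$$
e^{\theta}+e^{-K\theta}\ge2. \tag{6}
$$

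*Then, for every $x_0\in X$, the solution of (1) satisfies*

$$
\|\xi(t)\|\le Ke^{(\sqrt{KLM\theta}-\omega)t}\,\|x_0\|,\qquad t\ge0 .
$$

*Proof.* As before, we may assume $c=KLM>0$. We keep $T$, $z$, and the notation $\bar\rho$, and now set

$$
\gamma:=\sqrt{c\theta},\qquad h:=\theta/\gamma,\qquad D:=e^\theta-e^{-K\theta}>0,\qquad J:=\int_0^T\gamma e^{-\gamma s}z(s)\,ds .
$$

Take $\sigma=\overline{\rho-Kh}$ and $\tau=\overline{\rho+h}$ in (5), multiply by $\gamma e^{-\gamma\rho}$, and integrate over $\rho\in I:=[-h,T+Kh]$. Splitting $I$ at $T-h$ and at $Kh$, respectively, gives

$$
\int_I\gamma e^{-\gamma\rho}z(\tau)\,d\rho=e^\theta J+De^{-\gamma T}z(T),\qquad
\int_I\gamma e^{-\gamma\rho}z(\sigma)\,d\rho=Dz(0)+e^{-K\theta}J .
$$

A point $s\in(0,T)$ lies in $[\sigma,\tau]$ exactly when $\rho\in[s-h,s+Kh]$, and this interval is contained in $I$. With $v=\gamma(s-\rho)$, the last term of (5) thus contributes

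$$
\frac J\theta\int_{-K\theta}^{\theta}|v|e^v\,dv=\Bigl(e^\theta-Ke^{-K\theta}+\frac{2-e^\theta-e^{-K\theta}}\theta\Bigr)J .
$$

Collecting terms and using (6), we obtain

$$
D\bigl(e^{-\gamma T}z(T)-Kz(0)\bigr)\le\frac{2-e^\theta-e^{-K\theta}}{\theta}\,J\le0 ,
$$

which is the claim at time $T$. ∎

**Remark 4.2.** According to [1, Rem. 2.12], which refers to [5, Thm. 2.1], one may replace $\log2$ in (2) by $\log\min\{2,K\}$. Theorem 4.1 contains this refinement and improves it for every $K>1$. Indeed, (3) forces $K\ge1$, and the following holds.

- For $K=1$, every $\theta>0$ satisfies (6), and we may let $\theta\to0$.
- For $\theta=\log2$, inequality (6) is strict for every $K$.
- For $K=1+\varepsilon$ with $0<\varepsilon<1$, it is also strict at $\theta=\log K$. This is because $K\log K\le\varepsilon+\varepsilon^2/2<-\log(1-\varepsilon)$, so that $K+K^{-K}>2$.

By continuity, some $\theta<\log\min\{2,K\}$ is admissible whenever $K>1$. For $K=2$, one can take $\theta=\log\frac{1+\sqrt5}2\approx0.481$ in place of $\log2\approx0.693$.

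## 5 Conclusion

For an SDC system whose coefficient is Lipschitz continuous and uniformly stable on a bounded invariant set, the bound of Benner and Heiland follows from the variation of constants formula, the elementary integral (4), and one exchange of integrations. The argument involves only a finite arc of the trajectory, so it also gives the local criterion when the trajectories return to the set of initial values. Averaging over finite windows lowers the constant in the exponent. We have not determined whether the constant given by (6) is optimal.
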